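# A sharp moment threshold for directed polymers with independent weights in the intermediate disorder regime $2/17<\alpha<1/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal proved Tracy–Widom GUE fluctuations for $1+1$ dimensional directed polymers with exponential moments at inverse temperature $\beta=n^{-\alpha}$, for $2/17<\alpha<1/4$, and for $1/10<\alpha<1/4$ when the third moment vanishes. In the same range of $\alpha$, we show that the integrability hypothesis can be weakened down to $p_c=\frac{10}3+\frac2{3\alpha}$ moments and no further. The limit theorem holds for independent weights with uniformly bounded moments of an order $p>p_c$ and common integer moments below $p$. For i.i.d. weights with right tail exponent $\mu\in(6,p_c)$ and no heavier left tail, the free energy exceeds the usual centering by $n^{1+o(1)}\beta^{\mu-2}$, far more than the Tracy–Widom scale. For each $p<p_c$, we construct independent, non-identically distributed weights meeting the same moment conditions whose free energy has no Tracy–Widom limit under any centering and scaling.

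## 1. Introduction

The intermediate disorder regime of Alberts, Khanin and Quastel [AKQ14] lets the inverse temperature of a polymer decay with its length as $\beta=n^{-\alpha}$. For $0<\alpha<1/4$, the free energy is expected to have Tracy–Widom fluctuations of size $\beta^{4/3}n^{1/3}$. Krishnan and Quastel [KQ18] proved this for the log–Gamma polymer, and for weights that agree with it to high order. Ransford [Ran25] treated general weights for $\alpha>1/5$ by a Lindeberg replacement in time strips. Agarwal [Aga25] improved the estimate on steep paths and reached $\alpha>2/17$, or $\alpha>1/10$ if the third moment vanishes. Both of these works assume exponential moments.

A few moments are believed to be enough. Biroli, Bouchaud and Potters [BBP07] predicted a threshold of five at fixed temperature. Dey and Zygouras [DZ16] proved that six is the threshold for the stochastic heat equation limit at $\alpha=1/4$. In between, they conjectured that the fluctuation exponent is unchanged for tail exponents above $(5-2\alpha)/(1-\alpha)$. Berger and Torri [BT19] described the very different behaviour for tail exponents below two. We know of no earlier Tracy–Widom theorem in this regime for a fixed weight distribution with a power tail.

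In this work we find how far the exponential moment hypothesis of [Aga25, Theorem 1.2] can be relaxed. The answer has the following heuristic explanation. At a given time the polymer measure occupies about $\beta^{-2}$ sites. If the tail exponent is $\mu$, about $n\beta^{\mu-2}$ weights of size $\beta^{-1}\log n$ are therefore within reach, and each of them raises the free energy. Their total effect is comparable to $\beta^{4/3}n^{1/3}$ when $\mu$ equals
$$p_c(\alpha):=\frac{10}{3}+\frac{2}{3\alpha}.$$

The main difficulty is that the largest values of $\beta\xi$ are powers of $n$, so they can attract the path from far away. We order the replacements so that the past is always a stationary log–Gamma polymer. Its free energy profile is then a random walk. Whatever the future environment is, this leaves few nearly optimal locations at which a large weight could help.

### 1.1. Polymer models

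Let $(\xi_v)_{v\in\mathbb Z^2}$ be random variables whose laws do not depend on $n$. Set $\beta=n^{-\alpha}$ and
$$Z_n^\beta=\sum_\pi\exp\Big(\beta\sum_{v\in\pi}\xi_v\Big),$$
where $\pi$ runs over the up-right paths from $(0,0)$ to $(n,n)$.

**Assumption A($p$)** (for $p>3$).

1. The $\xi_v$ are independent, and $\sup_v\mathbb E|\xi_v|^p<\infty$.
2. For each integer $0\le k<p$, the moment $m_k=\mathbb E\xi_v^k$ does not depend on $v$.
3. $m_1=0$ and $m_2=\sigma^2>0$.

This covers all centered, nondegenerate i.i.d. weights with $p$ moments. We call $\alpha$ *admissible* if $2/17<\alpha<1/4$, or if $1/10<\alpha<1/4$ and $m_3=0$.

We use the centering of [Ran25, Aga25], with the moment generating function replaced by its Taylor polynomial. With $\Psi$ the digamma function, put
$$\phi(t)=\sum_{0\le k<p}\frac{m_kt^k}{k!},\qquad \theta=2+\frac{\phi(\beta)^2}{\phi(2\beta)-\phi(\beta)^2}\sim\frac1{\sigma^2\beta^2},$$
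$$b_n=2n\big(\log(\theta-1)-\Psi(\theta/2)\big),\qquad a_n=b_n+2n\log\phi(\beta).$$

**Theorem 1.1.** *Suppose that A($p$) holds, $\alpha$ is admissible, and $p>p_c(\alpha)$. Then*
$$\frac{\log Z_n^\beta-a_n}{(4\sigma^4\beta^4n)^{1/3}}\xrightarrow{d}\mathrm{TW}_{\mathrm{GUE}}.\tag{1.1}$$

Thus nine moments suffice on all of $(2/17,1/4)$, and ten suffice on $(1/10,1/4)$ when $m_3=0$. As $\alpha\uparrow1/4$, the threshold tends to the value six of [DZ16]. The next result shows that $p_c$ cannot be lowered in Theorem 1.1, even for i.i.d. weights.

**Theorem 1.2.** *Let the $\xi_v$ be i.i.d. and centered, let $\alpha$ be admissible, and let $6<\mu<p_c(\alpha)$. Suppose that $\mathbb P(\xi_v>x)=x^{-\mu+o(1)}$ and that $\mathbb E|\xi_v|^p<\infty$ for all $p<\mu$. Define $a_n$ from the moments of order less than $\mu$. Then for each $\varepsilon>0$, with probability tending to one,*
$$n^{1-\varepsilon}\beta^{\mu-2}\le\log Z_n^\beta-a_n\le n^{1+\varepsilon}\beta^{\mu-2}.$$
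*In particular, the left side of (1.1) tends to $+\infty$ in probability.*

In the full class A($p$), a change of normalization does not help either.

**Theorem 1.3.** *Let $1/10<\alpha<1/4$ and $3<p<p_c(\alpha)$. There are weights satisfying A($p$) with $m_3=0$, and constants $c_n$, such that along a subsequence*
$$\frac{\log Z_n^\beta-c_n}{(4\sigma^4\beta^4n)^{1/3}}\xrightarrow{d}2^{-1/3}(\chi_1+\chi_2),$$
*where $\chi_1,\chi_2$ are independent $\mathrm{TW}_{\mathrm{GUE}}$ variables. For these weights, no centering and scaling of $\log Z_n^\beta$ converges to $\mathrm{TW}_{\mathrm{GUE}}$.*

The weights in Theorem 1.3 are not identically distributed. We do not decide whether the i.i.d. weights of Theorem 1.2 have a Tracy–Widom limit under another centering. We also do not treat the boundary case $p=p_c$.

### Notation

The vertex $(i,j)$ has time $t=i+j$ and position $x=(j-i)/2$, and we also write it as $\langle t,x\rangle$. Given multiplicative weights $\omega$, let $Z_{u,v}(\omega)$ be the partition function from $u$ to $v$, without the weight of $u$. Let $Z(\omega)=Z_{(0,0),(n,n)}(\omega)$. We set
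$$\omega_v=e^{\beta\xi_v}/\phi(\beta),\qquad \omega'_v=(\theta-1)/G_v,$$
where the $G_v$ are i.i.d. $\mathrm{Gamma}(\theta)$. Then $\log Z_n^\beta-a_n$ and $\log Z(\omega)-b_n$ differ by $\beta\xi_{(0,0)}$, which is negligible.

From now on $\alpha$ is admissible, $p>6$, and $n$ is large. Let $\kappa=4$ if $m_3=0$, and $\kappa=3$ otherwise. We fix a sufficiently small $\delta>0$ and define
$$\Sigma=(n\beta^4)^{1/3},\qquad W=\beta^{-2}\Sigma^2,\qquad \tau=\beta^{-4}n^{-2\delta}.$$
Divide the times $(0,2n]$ into $K\le4n^{1+2\delta}\beta^4$ *strips*, with lengths between $\tau/2$ and $\tau$. The definitions give
$$K\beta^6\to0,\qquad \frac{K\beta^\kappa\log n}{\Sigma}\to0,\qquad n\beta^{p-2}=\beta^{p-p_c}\,\Sigma.\tag{1.2}$$

Positive constants $C,c$ may change between lines and may depend on the fixed parameters. A *test function* is a bounded smooth function with bounded derivatives. Integer parts are omitted where they do not matter.

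## 2. Fluctuations of the log–Gamma polymer

We use two known facts about the weights $\omega'$. The first is stated in our normalization.

**Theorem 2.1** ([KQ18, Theorem 2.1]). *For $m=n$ or $m=n/2$,*
$$\frac{\log Z_{(0,0),(m,m)}(\omega')-(m/n)b_n}{(4\sigma^4\beta^4m)^{1/3}}\xrightarrow{d}\mathrm{TW}_{\mathrm{GUE}}.$$

For the second, let $a,b\in(0,\theta)$. Put weight $1$ at the origin and the weights $\omega'$ inside the quadrant. On the horizontal and vertical axes, put independent weights with laws $(\theta-1)/\mathrm{Gamma}(a)$ and $(\theta-1)/\mathrm{Gamma}(\theta-b)$ respectively. Let $Y^{a,b}(v)$ be the partition function from the origin to $v$.

**Theorem 2.2** ([Sep12, Theorem 3.3]). *Let $Y=Y^{z,z}$. Along any down-right path, the ratios $Y(v)/Y(v-\mathbf e_1)$ on horizontal edges and $Y(v)/Y(v-\mathbf e_2)$ on vertical edges are independent. They have the laws of the horizontal and vertical boundary weights respectively.*

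In particular, for any vertex $o$, the array $Y(o+\cdot)/Y(o)$ is a copy of the same stationary model with corner $o$.

Fix $v=(m,k)$ with $m,k\ge1$. Split $Y^{a,b}(v)=Y_{\rm hor}^a+Y_{\rm ver}^b$ according to the first step. Let $Q^z$ be the polymer measure when $a=b=z$, and define the convex function
$$M(z)=(m+k)\log(\theta-1)-m\Psi(z)-k\Psi(\theta-z).$$
Uniformly for bounded $y$,
$$M'(\theta/2+y)=(2+o(1))\frac{k-m}\theta+(4+o(1))\frac{(m+k)y}{\theta^2}.\tag{2.1}$$

The next lemma follows the method of Emrah, Janjigian and Seppäläinen [EJS20], which rests on an identity of Rains [Rai00]. See [LS23] for polymer versions. We include the proof because we need uniformity in $\theta$.

**Lemma 2.3.** *If $0<s\le1$ and $[z-4s,z+4s]\subset(0,\theta)$, then*
$$\mathbb EQ^z(\mathrm{hor})\le e^{-2s^2M'(z-4s)},\qquad \mathbb EQ^z(\mathrm{ver})\le e^{2s^2M'(z+4s)}.$$
*Moreover, for $y\ge0$,*
$$\mathbb P\big(\log Y^{\theta/2,\theta/2}(n,n)>b_n+y\Sigma\big)\le Ce^{-y}.\tag{2.2}$$

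*Proof.* Write $Y^{a,b}(m,k)$ as the product of the $m$ horizontal boundary weights and the ratio $Y^{a,b}(m,k)/Y^{a,b}(m,0)$. Biasing by the $(a-b)$-th power of the first factor changes the shape $a$ to $b$. By Theorem 2.2, the ratio then becomes a product of $k$ independent variables. Hence
$$\log\mathbb E\big[(Y^{a,b})^{a-b}\big]=\int_b^aM(y)\,dy.\tag{2.3}$$

Couple the boundary weights monotonically in their parameters. Then
$$Q^z(\mathrm{hor})\le\frac{Y_{\rm hor}^{z-2s}}{Y^{z-2s,z}}\le\frac{Y^{z-2s,z-4s}}{Y^{z-2s,z}}.$$
Since $Q\le Q^s$ for $Q\in[0,1]$, Cauchy–Schwarz and (2.3) give
$$\log\mathbb EQ^z(\mathrm{hor})\le\frac12\int_{z-4s}^{z-2s}\big(M(y)-M(y+2s)\big)\,dy\le-2s^2M'(z-4s).$$
The second bound follows by exchanging the axes.

For (2.2), take $m=k=n$, $z=\theta/2$ and $s=1/\Sigma$. By (2.1) and (2.3),
$$\mathbb E(Y^z_{\rm hor})^s\le\mathbb E(Y^{z,z-s})^s\le e^{sb_n+C}.$$
The same holds for $Y^z_{\rm ver}$, and Markov's inequality finishes the proof. ∎

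We now compare the point-to-point polymer with a stationary one, as in [Sep12, CP15]. Set
$$W'=n^{-\delta}W,\qquad L=n^{1-3\delta}.$$

**Lemma 2.4.** *The following hold for the weights $\omega'$.*

*(i) Let $t=2n$, or let $t=n$ with $n$ even. For every $\varepsilon>0$,*
$$\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\mathbb P\Big(\max_{|x|\le\gamma W}\log\frac{Z_{\langle0,0\rangle,\langle t,x\rangle}}{Z_{\langle0,0\rangle,\langle t,0\rangle}}>\varepsilon\Sigma\Big)=0.$$

*(ii) Let the times of $u$ and $v$ differ by a number in $[n,2n]$, and their positions by at most $W$. With annealed probability at least $1-e^{-cn^\delta}$, the polymer from $u$ to $v$ stays within $W'$ of the position of $v$ during its last $L$ steps.*

*The time reversals of both statements also hold.*

*Proof.* Translate the starting point to $(1,1)$, and call the endpoint $v$. In (i), $v$ is the endpoint with $x=0$. Take $s=A/\Sigma$ and $z=\theta/2+8s$, where $A\le\Sigma$ exceeds a large constant. Lemma 2.3 and (2.1) give
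$$\mathbb EQ^z(\mathrm{hor})\le e^{-cA^3}.\tag{2.4}$$

(i) Let $v'$ have the same time as $v$ and a larger position. A path from $(1,1)$ to $v'$ must meet any path from $(1,j)$ to $v$. Exchanging their ends shows that
$$Z_{(1,1),v'}Z_{(1,j),v}\le Z_{(1,j),v'}Z_{(1,1),v}.$$
Summing over $j$ with the appropriate weights yields
$$\frac{Z_{(1,1),v'}}{Z_{(1,1),v}}\le\frac1{Q^z(\mathrm{ver})}\,\frac{Y^{z,z}(v')}{Y^{z,z}(v)}.$$
By Theorem 2.2, the logarithm of the last ratio is a random walk in $v'$. Over $\gamma W$ steps it has mean $O(A\gamma\Sigma)$ and variance $O(\gamma\Sigma^2)$. Apply (2.4) and Kolmogorov's inequality, let $\gamma\downarrow0$, and then let $A\to\infty$. Negative $x$ is symmetric.

(ii) Take $A=n^\delta$ and fix one of the last $L$ times. Let $o$ be the vertex at that time with the largest position not exceeding $x(v)+W'$. Let $E$ be the event that the path has a larger position than $o$ at that time. Write $v-o=(m,k)$, so that $m+k\le L$ and $m-k\ge2W'-2$. We may assume $k\ge1$, since otherwise $E$ is empty.

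The polymer from $(1,j)$ to $v$ stochastically dominates the one from $(1,1)$ to $v$. Thus the latter gives $E$ probability at most $Q^z(E)+Q^z(\mathrm{hor})$.

On $E$, the backward path from $v$ first hits the boundary of the quadrant with corner $o$ on its vertical side. Apply Lemma 2.3 to the stationary model with corner $o$. For that model, (2.1) gives
$$M'(z+4s)\le-cn^{-\delta}\Sigma^2+Cn^{-2\delta}\Sigma^2.$$
Hence $\mathbb EQ^z(E)\le e^{-cn^\delta}$. Use (2.4), and sum over the times and the two sides.

Time reversal only changes which endpoint weight is omitted. With probability tending to one, all relevant weights lie in $[1/2,2]$, so this has no effect. ∎

### 2.1. Random walk initial data

For a function $f$ on $\mathbb Z$, define
$$Z(\omega;f)=\sum_xe^{f(x)}Z_{\langle0,x\rangle,\langle2n,0\rangle}(\omega).$$
If $f(0)=0$, then $Z(\omega)\le Z(\omega;f)$.

Let $B$ be a two-sided random walk with $B(0)=0$, independent of all weights. Its increments have the law of $\log G-\log G'$, where $G,G'$ are independent $\mathrm{Gamma}(\theta/2)$ variables. Apply Theorem 2.2 with $z=\theta/2$ and the corner moved to $(-3n,-3n)$. It shows that, for each $t$, the profile
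$$H_t(x)=\log\sum_{x'}e^{B(x')}Z_{\langle0,x'\rangle,\langle t,x\rangle}(\omega'),\qquad |x|\le n-t/2,\tag{2.5}$$
has increments distributed as those of $B$. It also shows that $Z(\omega';B)$ has the law of $Y^{\theta/2,\theta/2}(n,n)$, so that it satisfies (2.2).

We shall use a discrete Cameron–Martin bound. Shifting the logarithm of a $\mathrm{Gamma}(a)$ variable by a small number $s$ produces a likelihood ratio with $q$-th moment
$$e^{-aqs}(qe^{-s}+1-q)^{-a}=e^{O_q(as^2)}.$$
Hence, for deterministic $\psi$, the density $R$ of the increments of $B+\psi$ relative to those of $B$ satisfies
$$\mathbb ER^q\le C(q,A)\qquad\text{whenever}\qquad\theta\sum_x(\psi(x+1)-\psi(x))^2\le A.\tag{2.6}$$

The first application recovers the point-to-point model from data that are absolutely continuous with respect to equilibrium. This is in the spirit of [QS23].

**Lemma 2.5.** *For each $\varepsilon>0$, there are deterministic functions $\psi=\psi_n$ with $\psi(0)=0$, satisfying the condition in (2.6) for a fixed $A$, such that*
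$$\limsup_{n\to\infty}\mathbb P\big(\log Z(\omega';B+\psi)>\log Z(\omega')+\varepsilon\Sigma\big)\le\varepsilon.$$

*Proof.* Take $\psi(x)=-y\Sigma\min\{1,|x|/(\gamma W)\}$. The condition in (2.6) holds with $A=Cy^2/\gamma$.

The starting points with $|x|>\gamma W$ contribute at most $e^{-y\Sigma}Z(\omega';B)$. For large $y$, Theorem 2.1 and (2.2) show that this is at most $Z(\omega')$ with probability at least $1-\varepsilon/2$.

For small $\gamma$, the other starting points contribute at most $3ne^{\varepsilon\Sigma/2}Z(\omega')$ with probability at least $1-\varepsilon/2$. This follows from the time reversal of Lemma 2.4(i) and Kolmogorov's inequality for $B$. Finally, $\log n=o(\Sigma)$. ∎

The second application is our key estimate. Let $\ell=\lceil\theta\rceil$, and divide the line into *cells* $I_k=[k\ell,(k+1)\ell)$.

**Lemma 2.6.** *Let $g\ge0$ be any nonzero deterministic function on $\mathbb Z\cap[-n,n]$. Let $\mathsf m$ be the probability measure proportional to $e^{B(x)}g(x)$. Then, uniformly in $g$,*
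$$\mathbb E\sum_k\Big(1+\log\frac1{\mathsf m(I_k)}\Big)^{-3}\le Cn^\delta.$$

*Proof.* Fix an integer $d\ge1$, and group the cells into blocks of $d^2$ consecutive cells. For a block $J$, let $J^*$ be its union with the two adjacent blocks. Let $\psi$ equal $d$ on $J$, vanish outside $J^*$, and be linear in between. It satisfies the condition in (2.6) with an absolute constant $A$.

Suppose that $\mathsf m(J)\ge e^{-d}$. Then the measure built from $B+\psi$ gives $J^*$ mass at least $1/2$. Taking $q$ large in (2.6), we obtain
$$\mathbb P\big(\mathsf m(J)\ge e^{-d}\big)\le\mathbb E\big[R;\ \mathsf m(J^*)\ge\tfrac12\big]\le n^\delta\,\mathbb P\big(\mathsf m(J^*)\ge\tfrac12\big)+Cn^{-2}.$$

At most six blocks can have $\mathsf m(J^*)\ge1/2$, and only $O(n)$ blocks meet the support of $g$. Thus the expected number of cells with mass at least $e^{-d}$ is at most $Cn^\delta d^2$. Sum this bound against $d^{-3}$ over powers of two. ∎

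### 2.2. Measure of steep paths

A path across a strip is *steep* if its displacement exceeds a quarter of the strip's length in absolute value. Let $\tilde Z$ be $Z$ restricted to paths that are steep in no strip. The next lemma is a variant of the dyadic argument in [Aga25, Section 2], which draws on [BSS19].

**Lemma 2.7.** *Consider independent weights with means at most $e^{\sqrt\beta}$. Suppose that, with probability tending to one, all weights in $[0,n]^2$ are at least $e^{-\sqrt\beta}$. Then $\tilde Z/Z\to1$ in probability.*

*Proof.* Fix a time interval of length $l\ge\tau/2$. By Hoeffding's inequality for sampling without replacement, any random walk bridge across it stays within $l/\log^2n$ of its chord, except with probability $2le^{-2l/\log^4n}$.

Condition on the weights outside the interval. Bound the weight of the deviating paths by its expectation, and bound $Z$ from below using the minimum weight. On the event in the hypothesis, the deviating paths have expected polymer measure at most
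$$2l\exp\big(2l\sqrt\beta-2l/\log^4n\big).$$
The sum of this over all intervals tends to zero.

Consider a path with no such deviation. Its average slopes on two nested intervals, with length ratio at least $1/2$, differ by at most $4/\log^2n$. Each strip is reached from $[0,2n]$ in $O(\log n)$ such steps. Since the slope on $[0,2n]$ is zero, the path is steep in no strip. ∎

## 3. Replacement of the weights

Call a family of independent positive weights $\zeta$ *regular* if, uniformly in $v$ and for every integer $k\ge2$,
$$\mathbb E\zeta_v=1,\qquad \mathbb E|\zeta_v-1|^k\le C_k\beta^{\min(k,p)},$$
$$\mathbb E(\zeta_v-1)^2=\frac1{\theta-2}+O(\beta^p),\qquad \mathbb E(\zeta_v-1)^3=O(\beta^\kappa).$$
The family $\omega'$ is regular. Indeed, its variance is $1/(\theta-2)$, its third central moment is $4/((\theta-2)(\theta-3))$, and its $k$-th absolute central moment is $O(\beta^k)$.

A *truncation* of $\omega$ is an independent family with values in $(0,3]$, whose laws are within total variation distance $O(\beta^p)$ of those of the $\omega_v$. Under A($p$), Taylor expansion on $\{\beta|\xi_v|\le1\}$ shows that a truncation satisfies
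$$\mathbb E\zeta_v^j=\frac{\phi(j\beta)}{\phi(\beta)^j}+O(\beta^p)\quad(j=1,2,3),\qquad \mathbb E|\zeta_v-1|^k\le C_k\beta^{\min(k,p)}.\tag{3.1}$$
Whenever (3.1) holds, the normalized family $\bar\zeta_v=\zeta_v/\mathbb E\zeta_v$ is regular. The normalization changes each free energy by $O(n\beta^p)$, deterministically.

### 3.1. A single strip

We first give a form of the strip replacement of [Ran25] that needs no uniform bound on the weights. Let $\nu_0$ be a mixture of non-steep random walk bridges across one strip, with positions in $[-n,n]$. Let $\nu\le2\nu_0$ be a probability measure on paths. For a fixed test function $\varphi$, and for $S\ge1$ and $b\in\mathbb R$, put
$$X(\zeta)=\sum_\pi\nu(\pi)\prod_{v\in\pi}\zeta_v,\qquad \Phi(x)=\varphi\Big(\frac{\log x-b}S\Big).$$
The product is over vertices in the strip.

**Lemma 3.1.** *Let $\zeta$ be regular. The following bounds are uniform in $\nu$, $S$ and $b$.*

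*(i) $\mathbb P(X(\zeta)<1/2)\le C\beta^p$.*

*(ii) $|\mathbb E\Phi(X(\zeta))-\mathbb E\Phi(X(\omega'))|\le CS^{-1}\beta^\kappa\log n+C\beta^p$.*

*(iii) Let $\eta_v\ge1-1/(2\tau)$ be independent of each other and of $\zeta$, with mean one and variance at most $u\le\beta^2$. Then*
$$|\mathbb E\Phi(X(\zeta\eta))-\mathbb E\Phi(X(\zeta))|\le CS^{-1}u\sqrt\tau+C\beta^p.$$

*Proof.* Consider a bridge of length $l\le\tau$ and slope at most $3/8$ in absolute value. By Stirling's formula, each of its halves has bounded density relative to the biased walk with the same mean step. This has two consequences.

First, $q_v:=\nu_0(v\in\pi)$ is at most $C(1+j)^{-1/2}$, where $j$ is the time from $v$ to the nearer end of the strip. The $q_v$ sum to one at each time. Therefore
$$\sum_vq_v^2\le C\sqrt\tau,\qquad\sum_vq_v^3\le C\log n,\qquad\sum_vq_v^4\le C.\tag{3.2}$$

Second, let $\Xi$ be the average of $\prod\zeta_v$ over such a bridge. Since $\mathbb E\zeta_v^j\le1+C_j\beta^2$, Hölder's inequality gives $\mathbb E\Xi^k\le\mathbb Ee^{C_k\beta^2\mathcal N}$. Here $\mathcal N$ counts the meetings of two independent copies of the bridge. Two biased walks meet at most $C\sqrt\tau$ times in expectation from any starting points, and $\beta^2\sqrt\tau\to0$. Cauchy–Schwarz over the two halves and Khasminskii's lemma give $\|\Xi\|_k\le C_k$. For a bridge of arbitrary slope, we have the trivial bound $\|\Xi\|_k\le e^{C_k\beta^2l}$.

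The variable $X$ is affine in $\zeta_v$. Let $D_v$ be the coefficient of $\zeta_v$. Conditioning a non-steep bridge to pass through $v$ splits it into two bridges. Both have $\|\Xi\|_k\le C_k$, unless one has length $l>\beta^{-2}$ and slope above $3/8$ in absolute value. In that case, Hoeffding's inequality bounds the probability of passing through $v$ by $2e^{-l/32}$, which absorbs the trivial bound. Minkowski's inequality now gives
$$\|D_v\|_k\le C_k\big(q_v+e^{-c\beta^{-2}}\big).\tag{3.3}$$
This holds for any sitewise mixture of regular families. For $k=2$, it only uses that the weights have mean one and variance $O(\beta^2)$.

(i) Reveal the weights one at a time. The martingale increment of $X$ at $v$ is $\zeta_v-1$ times a conditional expectation of $D_v$. For $k\ge p$, the Burkholder–Rosenthal inequality and (3.2)–(3.3) yield
$$\mathbb E|X-1|^k\le C_k(\beta^2\sqrt\tau)^{k/2}+C_k\beta^p=C_kn^{-\delta k/2}+C_k\beta^p.$$
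Take $k$ large.

(ii) Modify $\Phi$ on $[0,1/4]$ to obtain a bounded function $\tilde\Phi$ whose first four derivatives are bounded by $C/S$ on $[0,\infty)$. By (i), this changes both expectations by $O(\beta^p)$. Replace the weights one at a time, expanding $\tilde\Phi(X)$ to third order around $\zeta_v=1$. The replacement at $v$ costs at most
$$CS^{-1}\big(\beta^p\,\mathbb ED_v^2+\beta^\kappa\,\mathbb ED_v^3+\beta^4\,\mathbb ED_v^4\big).$$
Sum this using (3.2), (3.3) and $\beta^p\sqrt\tau\le\beta^4$.

(iii) Since $X(\zeta\eta)\ge X(\zeta)/2$, we may again use $\tilde\Phi$. Inserting the factor $\eta_v$ adds $(\eta_v-1)\zeta_vD_v$ to $X$, which has conditional mean zero. The cost is at most $CS^{-1}u\,\mathbb ED_v^2$, and we sum as before. ∎

**Proposition 3.2.** *Let $\zeta,\eta,u$ be as in Lemma 3.1, and let $V_v\in[1,1+1/(2\tau)]$ be deterministic. For $S\ge\Sigma$,*
$$\big|\mathbb E\Phi(\tilde Z(V\zeta\eta))-\mathbb E\Phi(Z(V\omega'))\big|\le\frac{Cnu}{S\sqrt\tau}+o(1).$$

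*Proof.* Given the weights outside one strip, $\tilde Z$ is a constant multiple of a variable $X$ as above. Indeed, the product of the $V_v$ along a path in the strip lies in $[1,2]$, so it can be absorbed into $\nu$. Apply Lemma 3.1 to each strip in turn and use (1.2). Lemma 2.7 then replaces $\tilde Z(V\omega')$ by $Z(V\omega')$. ∎

### 3.2. Large weights

**Proposition 3.3.** *Let $\zeta$ be regular. Let $w_v\ge0$ be independent of each other and of $\zeta$, with $\mathbb Ew_v+\mathbb Ew_v^6\le C\beta^p$. Let $R=R_n\ge0$ be functions of $B$ with $\sup_n\mathbb ER^2<\infty$. If $S\ge\max\{\Sigma,\,n^{1+4\delta}\beta^{p-2}\}$, then*
$$\mathbb E\big[R\,\Phi(Z(\zeta e^w;B))\big]-\mathbb E\big[R\,\Phi(Z(\omega';B))\big]\to0.$$

*Proof.* By uniform integrability, we may assume that $R$ is bounded. Start from $\omega'$ and treat the strips from last to first. In each strip, change $\omega'$ to $\zeta$, and then to $\zeta e^w$.

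When a strip is treated, all earlier weights are still log–Gamma. The profile $H$ at its beginning is therefore the random walk (2.5), and it is independent of the later weights. Set the weights in the strip to one, and let $\nu$ be the resulting polymer law of the path across the strip. This is a mixture of bridges. Given $B$ and the weights outside the strip, the partition function is a constant multiple of the corresponding $X$.

*Step 1: the path is diffusive in the strip.* The exponential of an increment of $H$, of either sign, has mean $\theta/(\theta-2)\le e^{3/\theta}$. Hence, outside an event of probability $O(n^{-18})$ which we discard,
$$|H(x)-H(x')|\le3|x-x'|/\theta+20\log n\qquad\text{for all }x,x'.$$
Given its final position $y$, the reversed path under $\nu$ is a simple random walk reweighted by $e^{H(x)}$, where $x$ is its position at the beginning of the strip. The density of this reweighting is at most $Cn^{40}e^{3|x-y|/\theta}$. Cauchy–Schwarz and the maximal Hoeffding inequality give, for $r\ge1$,
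$$\nu\big(\max_t|\pi_t-y|\ge r\ell\ \big|\ y\big)\le Cn^{40}e^{-r^2\ell^2/\tau}\le e^{-r^2n^\delta}.\tag{3.4}$$
Here $\pi_t$ is the position at time $t$. The later weights play no role in this bound.

*Step 2: from $\omega'$ to $\zeta$.* By (3.4), steep paths have $\nu$-measure at most $e^{-n^\delta}$. Conditioning $\nu$ on non-steep paths thus changes $X$ by at most $2e^{-n^\delta}$ in $L^1$. By Lemma 3.1, changing $\omega'$ to $\zeta$ costs at most $CS^{-1}\beta^\kappa\log n+C\beta^p$. We also get $\mathbb P(X(\zeta)<1/4)\le C\beta^p$.

*Step 3: from $\zeta$ to $\zeta e^w$.* On the event $\{X(\zeta)\ge1/4\}$,
$$|\Phi(X(\zeta e^w))-\Phi(X(\zeta))|\le CS^{-1}\log\big(1+4(X(\zeta e^w)-X(\zeta))\big).$$
Average over $\zeta$ using Jensen's inequality. The cost of this step is then at most $CS^{-1}\mathbb E\log X(e^w)+C\beta^p$. We claim that
$$\mathbb E\log X(e^w)\le Cn^\delta\beta^{p-6},\tag{3.5}$$
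where the expectation is over the event retained in Step 1.

Let $\mathsf m$ be the law under $\nu$ of the initial position. It is proportional to $e^{H(x)}g(x)$, with $g$ independent of $H$. Put $d_k=\min_{|k'-k|\le1}\log(1/\mathsf m(I_{k'}))$. Lemma 2.6, with the lattice shifted by $1/2$ if necessary, gives
$$\mathbb E\sum_k(1+d_k)^{-3}\le Cn^\delta.\tag{3.6}$$

Classify the paths by the cell $I_k$ containing $y$, and by the least integer $r\ge1$ with $\max_t|\pi_t-y|<r\ell$. By (3.4), the probability of ending in $I_k$ is at most $2\mathsf m(I_{k-1}\cup I_k\cup I_{k+1})$. Using (3.4) again, the class $(k,r)$ has measure at most $6e^{-d}$, where
$$d=d(k,r)=d_k+(r-1)^2.$$
Let $U=U_{k,r}$ be the sum of the $w_v$ over the vertices of the strip in the cells $I_{k-r},\dots,I_{k+r}$. A path in the class collects at most $U$. Subadditivity of $x\mapsto\log(1+x)$ gives
$$\log X(e^w)\le6\sum_{k,r}\log\big(1+e^{-d}(e^U-1)\big)\le6\sum_{k,r}\big(Ue^{-d/2}+U\mathbf 1\{U\ge d/2\}\big).\tag{3.7}$$

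The sum $U$ is independent of $d$ and has at most $Cr\beta^{-6}$ terms. By Rosenthal's inequality,
$$\mathbb EU\le Cr\beta^{p-6},\qquad\mathbb E|U-\mathbb EU|^6\le Cr^3\beta^{p-6}.$$
If $d\ge4$, then $r\le d$, and so $\mathbb EU\le d/4$. In that case Markov's inequality gives $\mathbb E[U;U\ge d/2]\le Cr^3\beta^{p-6}d^{-5}$. If $d<4$, we use the bound on $\mathbb EU$.

The expectation of (3.7) over $w$ is therefore at most
$$C\beta^{p-6}\sum_k\sum_{r\ge1}\frac{r^3}{(1+d_k+(r-1)^2)^5}\le C\beta^{p-6}\sum_k(1+d_k)^{-3}.$$
Together with (3.6), this proves (3.5).

Summing over the strips, the total error is at most
$$CK\Big(\frac{\beta^\kappa\log n+n^\delta\beta^{p-6}}S+\beta^6\Big).$$
This tends to zero by (1.2) and the choice of $S$. ∎

## 4. Proof of Main Theorems

We begin with a coupling. Let $\hat\xi$ be an independent family, where $\hat\xi_v$ has the law of $\xi_v$ conditioned on $\beta|\xi_v|\le1$. Set
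$$\zeta_v=e^{\beta\hat\xi_v}/\phi(\beta),\qquad w_v=(1+\beta|\xi_v|)\mathbf 1\{\beta|\xi_v|>1\}.$$
Under A($p$), $\zeta$ is a truncation, and $w$ satisfies the hypotheses of Proposition 3.3. Replacing $\xi_v$ by $\hat\xi_v$ whenever $\beta|\xi_v|\le1$ preserves the law of the environment. After this replacement, $\omega_v\le\zeta_ve^{w_v}$. Thus, for any $f$ with $f(0)=0$,
$$\log Z(\omega)\le\log Z(\bar\zeta e^w;f)+Cn\beta^p.\tag{4.1}$$

*Proof of Theorem 1.1.* Take $S=\Sigma$, $b=b_n$, and a nondecreasing test function $\varphi$. Since $p>p_c$, (1.2) shows that $n^{1+4\delta}\beta^{p-2}\le\Sigma$ for small $\delta$. In particular, $n\beta^p=o(\Sigma)$.

The weights $e^{\min(\beta\xi_v,1)}/\phi(\beta)$ form a truncation and lie below $\omega$. Proposition 3.2, with $V=\eta=1$, gives
$$\mathbb E\Phi(Z(\omega))\ge\mathbb E\Phi(Z(\omega'))-o(1).$$

For the reverse inequality, fix $\varepsilon>0$ and take $\psi$ from Lemma 2.5. Let $R$ be the density of $B+\psi$ relative to $B$, which is bounded in $L^2$ by (2.6). We use (4.1), Proposition 3.3 and Lemma 2.5 in turn:
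$$\begin{aligned}\mathbb E\Phi(Z(\omega))&\le\mathbb E\Phi(Z(\bar\zeta e^w;B+\psi))+o(1)\\&=\mathbb E\Phi(Z(\omega';B+\psi))+o(1)\\&\le\mathbb E\Phi(Z(\omega'))+C\varepsilon+o(1).\end{aligned}$$
Here $C$ depends only on $\varphi$. Let $\varepsilon\downarrow0$ and apply Theorem 2.1. ∎

In the remaining proofs, set $h=\beta^{-2}n^{-6\delta}$, so that $h/\sqrt\tau=n^{-5\delta}$. For a given $\rho\le\beta^6$, let $\eta$ equal $h$ with probability $\rho$, and $1$ otherwise. Since $\rho h\tau\to0$, the variable $\bar\eta=\eta/\mathbb E\eta$ satisfies the hypotheses of Lemma 3.1(iii) with $u=\rho h^2$. The error in Proposition 3.2 becomes
$$Cn^{-5\delta}\,\frac{n\rho h}S+o(1).\tag{4.2}$$

*Proof of Theorem 1.2.* Choose $p\in(6,\mu)$ close to $\mu$, so that the integers below $p$ and below $\mu$ are the same.

For the upper bound, take $S=n^{1+4\delta}\beta^{p-2}$, so that $S/\Sigma\to\infty$. Combine (4.1) for $f=B$, Proposition 3.3 for $R=1$, and (2.2). With probability tending to one, $\log Z(\omega)\le b_n+S$. This suffices when $\delta$ and $\mu-p$ are small.

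For the lower bound, let
$$\rho=\mathbb P(\beta\xi_v\ge1+\log h)=\beta^{\mu+o(1)}.$$
Now let $\zeta_v$ have the law of $e^{\min(\beta\xi_v,1)}/\phi(\beta)$ conditioned on $\beta\xi_v<1+\log h$. This is a truncation. Take independent copies $\eta_v$ of $\eta$, independent of $\zeta$. We can couple the environments so that $\omega_v\ge\zeta_v\eta_v$, by identifying the events $\{\eta_v=h\}$ and $\{\beta\xi_v\ge1+\log h\}$. Then
$$\log Z(\omega)\ge\Delta+\log\tilde Z(\bar\zeta\bar\eta)-Cn\beta^p,$$
where
$$\Delta=2n\log\mathbb E\eta\sim2n\rho h=n^{1-6\delta+o(1)}\beta^{\mu-2}.$$

Take $S=n^{-\delta}\Delta$. Since $\mu<p_c$, we have $S/\Sigma\to\infty$ for small $\delta$. The error (4.2) tends to zero. By Proposition 3.2 and Theorem 2.1, $(\log\tilde Z(\bar\zeta\bar\eta)-b_n)/S\to0$ in probability. Also $n\beta^p=o(\Delta)$. Hence $\log Z(\omega)\ge b_n+\Delta/2$ with probability tending to one, as required. ∎

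*Proof of Theorem 1.3.* Assumption A($p$) becomes stronger as $p$ increases, so we may suppose that $\max\{6,p_c-1\}<p<p_c$. Then $n\beta^p=o(\Sigma)$. Put $\rho=n^{10\delta}\beta^{p_c}$, with $\delta$ so small that $\rho\log^pn\le\beta^p$. By (1.2),
$$n\rho h=n^{4\delta}\Sigma,\qquad L\rho h=n^\delta\Sigma.\tag{4.3}$$

*The weights.* For large even $n$, define
$$\mathcal B_n=\{\langle t,x\rangle:\ n-L<t\le n,\ |x|\le W'\}.$$
The variable $\beta^{-1}\log\eta$ takes the value $y_n=\beta^{-1}\log h$ with probability $\rho$, and is zero otherwise. For $1\le k<p$, its $k$-th cumulant is $O(\rho y_n^k)=o(1)$.

Subtract these cumulants from those of the uniform law on $[-1,1]$. The corresponding moments differ from the uniform ones by $O(\rho y_n^k)$. They are therefore the moments of a variable $\xi^0$ whose density on $[-1,1]$ is $1/2$ plus a small polynomial. The independent sum $\xi^0+\beta^{-1}\log\eta$ has exactly the uniform moments of all integer orders below $p$. Its $p$-th absolute moment is bounded, because $\rho y_n^p\le C$.

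Choose large even integers $n_1<n_2<\cdots$ with $n_{i+1}\ge4n_i$ and $n_{i+1}^\alpha\ge1+y_{n_i}$. In each box $\mathcal B_{n_i}$, give the $\xi_v$ the law just constructed for $n=n_i$. Elsewhere, give them the uniform law. Taken independent, these weights satisfy A($p$) with $m_3=0$.

*Comparison with log–Gamma weights.* Let $n=n_i$. Later boxes do not meet any path. Write $\omega_v=\zeta_v\eta_v$, where $\eta_v=1$ outside $\mathcal B_n$, and $\zeta_v=e^{\beta\xi_v^0}/\phi(\beta)$ inside it.

The family $\zeta$ satisfies (3.1). Outside $\mathcal B_n$, this holds because $\beta|\xi_v|\le1$. Inside, it holds because $\beta^k\rho y_n^k=O(\beta^p)$ for $k<p$.

Put $V_v=\mathbb E\eta_v$. All the $\xi_v$ are at least $-1$, so Lemma 2.7 gives
$$\log Z(\omega)=\log\tilde Z(V\bar\zeta\bar\eta)+o_{\mathbb P}(\Sigma).$$
By (4.3), the error (4.2) tends to zero for $S=\Sigma$. By Proposition 3.2, it remains to find the limit law of $\log Z(V\omega')$.

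*The limit.* All partition functions below use $\omega'$, unless indicated otherwise. Let $Z_1$ go from the origin to $\langle n,0\rangle$, and let $Z_2$ go from there to $\langle2n,0\rangle$. These are independent. The largest possible product of the $V_v$ along a path is $e^\Delta$, where now
$$\Delta=L\log\mathbb E\eta\sim n^\delta\Sigma.$$

By Lemma 2.4(ii), with probability tending to one, at least half of $Z_1$ comes from paths that spend their last $L$ steps in $\mathcal B_n$. On this event,
$$Z(V\omega')\ge\tfrac12e^\Delta Z_1Z_2.$$

For the upper bound, apply the time reversal of Lemma 2.4(ii), with a union bound over $u\in\mathcal B_n$. With probability tending to one, for every such $u$, at least half of $Z_{u,\langle2n,0\rangle}$ comes from paths with $|\pi_n|\le2W'$. Separating the paths that avoid $\mathcal B_n$, we obtain
$$Z(V\omega')\le Z(\omega')+Cn^2e^\Delta\sum_{|x|\le2W'}Z_{\langle0,0\rangle,\langle n,x\rangle}\,Z_{\langle n,x\rangle,\langle2n,0\rangle}.$$
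Since $W'/W\to0$, Lemma 2.4(i) bounds the second term by $e^{\Delta+o_{\mathbb P}(\Sigma)}Z_1Z_2$. The first term is negligible in comparison, by Theorem 2.1 and $\Delta/\Sigma\to\infty$. Therefore
$$\log Z(V\omega')=\Delta+\log Z_1+\log Z_2+o_{\mathbb P}(\Sigma).$$
Theorem 2.1 with $m=n/2$ gives the stated limit, with $c_n=a_n+\Delta$.

Finally, suppose that some centering and scaling of $\log Z_n^\beta$ converged to $\mathrm{TW}_{\mathrm{GUE}}$. By the convergence of types theorem, $\chi_1+\chi_2$ would have the law of $a\chi_1+b$ for some $a>0$ and $b$. Comparing variances gives $a=\sqrt2$. Iterating this identity and applying the central limit theorem would make $\chi_1$ Gaussian, which it is not. ∎
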